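# How Deep Can L1 Data See? An Inverse-Square Threshold in Balanced Zero Intelligence Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary unit volume zero intelligence model on an unbounded price grid is studied, in which the arrival and cancellation intensities $i$ ticks behind the quote decay like $i^{-\beta}$. The order flow is assumed to be balanced, which makes the book reversible. It is determined to what depth the intensities can be recovered from L1 data of length $T$. For $\beta<2$, this depth is asymptotic to $C(\log T)^{2/(2-\beta)}$, where $C$ is given explicitly by the volatility and the cancellation tail. For $\beta>2$, it is $T^{1/(2\beta)+o(1)}$ in mean square relative error. For $\beta=2$, it is shown to be at least a power of $T$. Under a second order condition, the tail exponent can therefore be estimated at a polynomial rate if $\beta\ge2$, but only at a logarithmic one if $\beta<2$. The proofs also give a diffusion limit of the price and asymptotics of the probability that a deep order reaches the quote.

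Keywords: Limit Order Market, L1 Data, Power Tails, Minimax Estimation, Dirichlet Forms

## 1 Introduction

Zero intelligence (ZI) models describe a limit order market by intensities of order arrivals and cancellations; see Smith et al. (2003) and Cont et al. (2010). When the whole book is observed, the intensities can be estimated by point process methods (Clinet and Yoshida, 2017). L1 data, i.e., the best quotes and their volumes, are cheaper, but they show a tick only when a quote comes to it.

Šmíd (2012, 2015) found the conditional distribution of the book given L1 data. In the latter paper, he used it on a finite grid to fit intensities with power tails. He noted that the fits were driven by the first few ticks and so said little about the tails. This raises the question of whether the deep book can be learnt from L1 data with a reasonable length of record.

In the present paper, the question is answered for balanced models, in which arrivals are proportional to removals. The answer changes abruptly at the inverse-square decay of the cancellation intensity. Heuristically, the price needs time $d^2$ to travel $d$ ticks. During that time, an order at distance $d$ accumulates a cancellation hazard of order $d^{2-\beta}$. If $\beta<2$, what happened at depth $d$ is erased before the quote arrives. If $\beta>2$, it is preserved.

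The main difficulty is that the price is produced by the same book whose survival is being examined, and that distant parts of the book relax arbitrarily slowly. Bouchaud et al. (2002) computed the effect of a constant cancellation rate by approximating the price with an exogenous Brownian motion. Diffusion limits of an endogenous price were proved by Abergel and Jedidi (2013) and Huang and Rosenbaum (2017) for books with finitely many levels. Here, rare long moves of the endogenous price have to be controlled in an infinite book, with an exact constant in the exponent.

The model and its distribution are described in Section 2. The estimator and the main results are given in Section 3, and Section 4 concludes. The Appendix contains the proof of Theorem 2.2 (Appendix A), the analysis of the estimator (Appendix B) and the statistical lower bounds (Appendix C).

## 2 Zero Intelligence Model

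### 2.1 Definition

A state is a pair $\Xi=(\eta,a)$. Here, $\eta(p)\in\mathbb N_0$ is the number of orders at tick $p\in\mathbb Z$, and the ask $a$ is an occupied tick. The bid $b$ is the highest occupied tick below $a$. Orders at $p\ge a$ are sell orders and orders at $p\le b$ are buy orders.

Let $m>0$, $\theta\ge0$, and let $\rho(0),\rho(1),\dots$ be positive and bounded. The sell side has the following events, and the buy side has their mirror images.

| event | tick | intensity |
|---|---|---|
| sell limit order | $a+i$, $i\ge1$ | $\kappa(i)=m\rho(i)$ |
| cancellation | $a+i$, $i\ge0$ | $\eta(a+i)\rho(i)$ |
| buy market order | $a$ | $\theta$ |
| sell limit order | $b<p\le a$ | $m\rho(0)+m\theta/(\eta(p)+1)$ |

We call the model *balanced* because adding an order to a tick holding $k$ orders has $m/(k+1)$ times the intensity of removing it again.

Write $z=-a$ for the depth of tick $0$. Let $\pi_z$ be the law under which $a=-z$ and the $\eta(p)$ are independent $\mathrm{Po}(m)$, conditioned on $\eta(a)\ge1$. Put $\mu=\sum_{z\in\mathbb Z}\pi_z$. Unless stated otherwise, the process starts from $\pi_0$. The book seen from the ask is denoted by $\omega=\eta(a+\cdot)$.

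In all the theorems, it is assumed that, for some $\beta,c_1,c_2>0$,
$$c_1\le(1+i)^\beta\rho(i)\le c_2,\qquad i\ge0. \tag{1}$$
If $\beta<2$, it is also assumed that $i^\beta\rho(i)\to r$. Letters $c,C$ denote positive constants, and real numbers used as depths are rounded down.

### 2.2 Relation to Existing Models

As in the power tail models of Šmíd (2015), depth is measured from the quote on the same side. For $\theta=0$, our model is an unbounded version of his ZI model without market orders. For $\theta>0$, the arrival intensity at the quote depends on the quoted volume, which his generalised setting permits.

Balance is a real restriction. It forces $\kappa$ and $\rho$ to have the same exponent, which is compatible with Šmíd's average estimates $-2.3$ and $-2.48$. It also ties the flow at the quotes to the flow in the book. The models of Smith et al. (2003) and Cont et al. (2010) with market orders are not covered.

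### 2.3 Distribution

A *spell* of tick $p$ is a maximal time interval on which $a<p$. Only spells starting after time zero are counted. For a spell, denote by

- $\nu$ and $Z$ the volumes at $p$ at its start and at its end,
- $L(i)$, $i\ge1$, the time it spends at depth $p-a=i$,
- $H=\langle\rho,L\rangle=\sum_i\rho(i)L(i)$ its hazard.

The *height* of a spell is the largest depth it reaches. When the ask jumps up, we regard the ticks as revealed one by one until an occupied one is found. Convolution is denoted by $\circ$.

**Proposition 2.1.** *(i) The process $\Xi$ has finitely many L1 events in bounded time and is reversible with respect to $\mu$. The process $\omega$ is stationary and reversible.*

*(ii) Given everything observed before a tick is revealed,*
$$Z\sim\mathrm{Bi}(\nu,e^{-H})\circ\mathrm{Po}\big(m(1-e^{-H})\big). \tag{2}$$
*A tick hidden since time zero is $\mathrm{Po}(m)$ when revealed. The same holds on the buy side.*

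*Proof.* (i) Between L1 events, the hidden ticks are independent immigration and death processes, each reversible with respect to $\mathrm{Po}(m)$. The L1 events satisfy detailed balance with respect to $\mu$. By expanding in the number of L1 events, the minimal process is $\mu$-symmetric, and the corresponding process $\omega$ is $\pi_0$-symmetric. Hence $\pi_0$ is subinvariant for $\omega$. The intensity of L1 events has a finite mean under $\pi_0$, so their expected number in bounded time is finite. There is thus no explosion, and $\pi_0$ is invariant.

(ii) This is the two-sided form of Theorem 2.2 of Šmíd (2015). During each spell, let the tick run an independent immigration and death process with rates $m$ and $1$ on the clock $\int\rho(p-a_t)dt$. That process influences nothing else until the spell ends, and (2) is its transition law. ∎

Let $\tau=\inf\{t:z_t\le0\}$ and, for $\lambda>0$,
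$$U_\lambda(z)=\mathbb E_{\pi_z}\exp\Big\{-\lambda\int_0^\tau\rho(z_t)\,dt\Big\}.$$
In particular, $U_1(z)$ is the probability that an order placed at depth $z$ in the stationary book reaches the quote before it is cancelled.

**Theorem 2.2.** *(i) The process $(n^{-1/2}a_{nt})_{t\ge0}$ converges in law to a Brownian motion with variance $\sigma^2\in(0,\infty)$.*

*(ii) If $\beta>2$, then $U_\lambda(z)=z^{-o(1)}$. If $\beta=2$, then $U_\lambda(z)\ge cz^{-C}$.*

*(iii) If $\beta<2$, then $\log U_\lambda(z)\sim-\Phi_\lambda(z)$, where*
$$\Phi_\lambda(z)=\frac1\sigma\sum_{i=1}^z\sqrt{2\lambda\rho(i)}.$$

*Proof.* See Appendix A. ∎

## 3 Estimation

### 3.1 Data and Estimator

The data are both quotes, their volumes and the types of the L1 events on $[0,T]$. Their law is denoted by $\mathbb P^T_\rho$. The parameters $m,\theta,\rho(0)$ govern directly visible events and are treated as known. Estimating $\rho$ is then the same as estimating $\kappa$.

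Our estimator needs only the path of the ask. A tick which the ask skips on its way down has $\nu=0$. By (2), it is skipped again on the way up with probability
$$P(H)=\exp\{-m(1-e^{-H})\}.$$
Choose a depth $D$. Let $\mathcal S_D$ be the set of spells completed by time $T$ which have $\nu=0$ and height at most $D$. Define $\hat\rho$ as a minimiser of
$$\sum_{\mathcal S_D}\big(\mathbf 1[Z=0]-P(\langle\rho',L\rangle)\big)^2$$
over $\rho'(1),\dots,\rho'(D)\in T^{-3}\mathbb Z\cap(0,\log T]$. No parametric form is imposed on $\rho'$.

### 3.2 Results

Let us start with the slow decay. Total variation distance is denoted by $\mathrm{TV}$.

**Theorem 3.1.** *Let $0<\beta<2$, $0<\varepsilon<1$ and*
$$h_T=\left(\frac{\sigma(2-\beta)}{8\sqrt r}\,\log T\right)^{2/(2-\beta)}.$$

*(i) If $D=T^\alpha$ with $0<7\alpha<1-(1-\varepsilon)^{1-\beta/2}$, then, for some $c>0$ and with probability tending to one,*
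$$\max_{1\le i\le(1-\varepsilon)h_T}|\hat\rho(i)/\rho(i)-1|\le T^{-c}.$$

*(ii) $\mathrm{TV}(\mathbb P^T_\rho,\mathbb P^T_{\rho'})\to0$ uniformly over bounded $\rho'\ge\rho$ which equal $\rho$ up to depth $(1+\varepsilon)h_T$.*

*(iii) Fix $M$. For $i>(1+\varepsilon)2^{2/(2-\beta)}h_T$, replace $\kappa(i),\rho(i)$ by any bounded intensities with $\kappa'(i)\le M\rho'(i)$, balanced or not, and keep the initial law. Uniformly over these changes, the law of the data changes by $o(1)$ in total variation.*

Thus the intensities are recovered with a polynomially small error almost up to $h_T$, while doubling all of them slightly beyond $h_T$ cannot be detected.

For the fast decay, denote
$$\mathcal R_d(\hat\rho,\rho)=\frac1d\sum_{i=1}^d\big(\hat\rho(i)/\rho(i)-1\big)^2.$$

**Theorem 3.2.** *(i) If $\beta=2$ and $D=T^{1/20}$, then, for some $c>0$ and with probability tending to one, $\max_{1\le i\le T^c}|\hat\rho(i)/\rho(i)-1|\le T^{-c}$.*

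*(ii) Let $\beta>2$, $0<\varepsilon<1/(2\beta)$, $D=T^{1/(2\beta)}$ and $d\le T^{1/(2\beta)-\varepsilon}$. With probability tending to one, uniformly over $\rho$ satisfying (1),*
$$\sum_{i=1}^d(\hat\rho(i)-\rho(i))^2\le T^{-1+1/(2\beta)+\varepsilon}.$$
*In particular, $\mathcal R_d(\hat\rho,\rho)\to0$ in probability.*

*(iii) Let $\beta>2$, $\varepsilon>0$ and $d\ge T^{1/(2\beta)+\varepsilon}$. For some $c>0$,*
$$\liminf_{T\to\infty}\ \inf_{\tilde\rho}\ \sup_{\rho'}\ \mathbb P^T_{\rho'}[\mathcal R_d(\tilde\rho,\rho')\ge c]\ge\tfrac13 .$$
*The infimum is over all estimators, and the supremum is over $\rho/2\le\rho'\le2\rho$ equal to $\rho$ outside $(d/2,d]$.*

*Proof of Theorems 3.1 and 3.2.* See Appendix B for the statements about $\hat\rho$ and Appendix C for the rest. ∎

*Remark 1.* A record of the whole book shows of the order of $T\rho(i)$ events at depth $i$, so it reaches depth $T^{1/\beta}$. For $\beta>2$, L1 data reach the square root of that depth. For $\beta<2$, they reach only a power of its logarithm.

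**Corollary 3.3.** *Suppose that $\rho(i)=ri^{-\beta}(1+O(i^{-\gamma}))$ with $\gamma>0$. Put $\hat\beta_d=\log_2(\hat\rho(d)/\hat\rho(2d))$.*

*(i) If $\beta\ge2$, $D$ is as in Theorem 3.2 and $d$ is a sufficiently small power of $T$, then $\hat\beta_d-\beta=O_{\mathbb P}(T^{-c})$.*

*(ii) If $\beta<2$, $D=T^{1/20}$ and $d$ is a sufficiently small multiple of $h_T$, then*
$$\hat\beta_d-\beta=O_{\mathbb P}\big((\log T)^{-2\gamma/(2-\beta)}\big).$$
*This rate is locally minimax. Namely, there are intensities $\rho'$, depending on $T$ and satisfying the second order condition with bounded constants, whose exponents differ from $\beta$ by this order and for which $\mathrm{TV}(\mathbb P^T_\rho,\mathbb P^T_{\rho'})\to0$.*

*Proof.* By the Theorems, the error is $O_{\mathbb P}(d^{-\gamma}+T^{-c})$ in both cases. For the last claim, take $n=2h_T$, $s=n^{-\gamma}$ and $\rho'(i)=\rho(i)\max(1,i/n)^s$. Since $(n/i)^s-1\le Ci^{-\gamma}$ for $1\le i\le n$, we have
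$$\rho'(i)=rn^{-s}i^{-(\beta-s)}(1+O(i^{-\gamma}))$$
uniformly in $T$. Theorem 3.1 (ii) now applies. ∎

## 4 Conclusions

In balanced ZI models, the depth recoverable from L1 data grows polynomially with the length of the record if cancellations decay at least as fast as the inverse square of the distance. Otherwise it grows polylogarithmically. In the latter case, the weak information about the tails reported by Šmíd (2015) is a property of the data which no estimator can remove.

The exact exponent at $\beta=2$ is not determined here. Neither is the threshold proved for unbalanced true models, since reversibility is used throughout to control the price.

## Appendix A: Proof of Theorem 2.2

Standard facts on Dirichlet forms are taken from Fukushima et al. (2011). The lower bounds below use test functions in the manner of Moser (1961), and the upper bound uses an exponential weight in the manner of Agmon (1982). For $\beta\ge2$, all constants are uniform over $\rho$ satisfying (1).

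### A.1 The Dirichlet form

Let $c(x,y)$ be the transition intensities and $\nabla g(x,y)=g(y)-g(x)$. The states with a given $z$ form a *slice*. Denote by $\bar g(z)$ and $\|g\|_z$ the mean and the $L^2$ norm of $g$ under $\pi_z$. Put
$$e_g(z)=\int\pi_z(dx)\sum_yc(x,y)(\nabla g)^2,\qquad\mathcal E(g)=\frac12\sum_ze_g(z).$$
The part of $e_g$ due to events at tick $p$ is denoted by $e_{g,p}$.

Call $g$ *local* if it is bounded, depends only on $z$ and finitely many ticks, and vanishes outside finitely many slices. The generator maps such a function into $L^2(\mu)$, and its Dirichlet form is $\mathcal E(g)$.

Local functions are dense in the domain $\mathcal F$ of the form. Indeed, if the process is killed when a quote leaves $[-n,n]$, then the resolvent of a local function is local. As $n\to\infty$, it converges in $\mathcal F$ to the full resolvent. Hence the form equals $\mathcal E$ on all of $\mathcal F$.

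For a sequence $\varphi(z)$, write $\partial\varphi(z)=\varphi(z+1)-\varphi(z)$, and let $|\cdot|$ be the $\ell^2$ norm. Jumps of the ask of size $j$ have stationary rate $O(e^{-mj})$, so $\mathcal E(\varphi)\le C|\partial\varphi|^2$.

**Lemma A.1.** *(i) For any finite set $J$ of ticks,*
$$\int\mathrm{Var}\big(g\mid\eta(p),p\notin J\big)\,d\pi_z\le C\sum_{p\in J}(1+|p-a|)^\beta e_{g,p}(z).$$
*(ii) Both $|\bar g(z)-\bar g(z-1)|^2$ and $(\|g\|_z-\|g\|_{z-1})^2$ are at most $C(e_g(z)+e_g(z-1))$. Only transitions moving the ask by at most one tick are needed in this bound.*

*Proof.* (i) The measure $\pi_z$ is a product. Each factor satisfies the Poisson Poincaré inequality $\mathrm{Var}f\le m\,\mathbb E(f(k+1)-f(k))^2$. For the conditioned factor, this follows by putting $f(0)=f(1)$. An order is added at $p$ without moving the ask with intensity at least $c(1+|p-a|)^{-\beta}$. It remains to tensorise.

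(ii) Condition on the ticks other than $a=-z$ and $a+1$. They have the same law in both slices. Let $g_1$ be the value of $g$ when the two ticks hold $(1,1)$ and the ask is $a$. Let $g_2$ be its value when they hold $(0,1)$ and the ask is $a+1$.

These configurations have fixed positive probabilities, so (i) gives $\|g-g_1\|_z^2\le Ce_g(z)$ and $\|g-g_2\|_{z-1}^2\le Ce_g(z-1)$. They differ by one cancellation, so $\|g_1-g_2\|_z^2\le Ce_g(z)$. ∎

By (ii) and the Cauchy–Schwarz and Hardy inequalities, any $g$ vanishing for $z\le0$ satisfies
$$\|g\|_z^2\le Cz\,\mathcal E(g),\qquad\sum_{z\ge1}z^{-2}\|g\|_z^2\le C\mathcal E(g). \tag{A1}$$
In particular, the semigroup killed outside $D$ consecutive slices has $L^2(\mu)$ norm at most $e^{-ct/D^2}$. We shall also use the algebraic identity
$$\mathcal E(\varphi g)=\mathcal E(g,\varphi^2g)+\frac12\int\mu(dx)\sum_yc(x,y)g(x)g(y)(\nabla\varphi)^2. \tag{A2}$$

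### A.2 Ad (i)

Let $\mathcal H$ be the $L^2$ space of transitions with measure $\pi_0(dx)c(x,y)$, and let $\Delta=\nabla z\in\mathcal H$. A *cylinder function* is a bounded function of finitely many coordinates of $\omega$. Define
$$\sigma^2=\inf\{\|\Delta+\nabla\chi\|^2_{\mathcal H}:\chi\text{ a cylinder function}\}. \tag{A3}$$
Lemma A.1 (ii), applied to $z+\chi$, gives $\sigma>0$.

Any slice of a bounded $g\in\mathcal F$, viewed as a function of $\omega$, is a limit of cylinder functions in $L^2(\pi_0)$, with gradients converging in $\mathcal H$. To see it, approximate $g$ by uniformly bounded local functions. Transitions preserving the ask are controlled by $\mathcal E$. The others have finite total rate, so bounded convergence applies to them.

Now let $\chi$ be the resolvent of a bounded function $h(\omega)$. It is the bounded limit of the resolvents $\chi_n\in\mathcal F$ of $h\mathbf 1[|z|\le n]$. By (A2), the functions $\mathbf 1[z=0]\chi_n$ are bounded in $\mathcal F$, so $\mathbf 1[z=0]\chi\in\mathcal F$. Hence cylinder functions are a core of the Dirichlet form of $\omega$, which is $\mathcal D(\chi)=\frac12\|\nabla\chi\|_{\mathcal H}^2$. By Lemma A.1 (i) and the zero–one law, only constants have $\mathcal D=0$. Thus $\omega$ is ergodic.

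We use the following theorem of Kipnis and Varadhan (1986) and De Masi et al. (1989). Let an additive functional of a stationary, reversible and ergodic Markov process change its sign under time reversal. Let it equal $M_t+\int_0^tv(\omega_s)ds$, where $M$ is a square integrable martingale and $v\in L^2$. Then it satisfies the invariance principle with variance
$$\mathbb EM_1^2-2\sup_\chi\big(2\,\mathbb E(v\chi)-\mathcal D(\chi)\big).$$
For the functional $z_t$, we have $\mathbb EM_1^2=\|\Delta\|_{\mathcal H}^2$ and $\langle\Delta,\nabla\chi\rangle_{\mathcal H}=-2\,\mathbb E(v\chi)$. The variance is therefore (A3). ∎

### A.3 The survival function

Put $V(z)=\lambda\rho(z)$ and
$$u(x)=\mathbb E_x\big[e^{-\int_0^\tau V(z_t)dt};\ \tau<\infty\big].$$
Let $u_D$ be the same expectation restricted to paths with $z\le D$ up to $\tau$. Both functions equal one for $z\le0$.

A *test function* is a bounded element of $\mathcal F$ supported on finitely many slices with $z\ge1$. For any test function $\varphi$,
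$$\mathcal E(u,\varphi)+\int Vu\varphi\,d\mu=0, \tag{A4}$$
$$\mathcal E(\varphi u)+\int V\varphi^2u^2d\mu=\frac12\int\mu(dx)\sum_yc(x,y)u(x)u(y)(\nabla\varphi)^2. \tag{A5}$$
The same is true of $u_D$ if $\varphi$ vanishes for $z>D$. Indeed, on $1\le z\le D$, the function $u_D$ is the killed Green operator applied to the bounded intensity of jumps to $z\le0$. This gives (A4) for $u_D$, and (A2) gives (A5). The latter bounds $\varphi u_D$ in $\mathcal F$, so we may let $D\to\infty$.

The probability of exceeding $D$ before $\tau$ minimises $\mathcal E$ among functions equal to $0$ for $z\le0$ and to $1$ for $z>D$. Its energy is thus at most $C/D$. By (A1), $\tau<\infty$ almost surely, so $\bar u=U_\lambda$, and
$$\bar u(z)-\bar u_D(z)\le C\sqrt{z/D}. \tag{A6}$$

Finally,
$$\|u^{-s}\|_z<\infty\qquad\text{for all }s>0,\ z\ge1. \tag{A7}$$
To prove it, let $N$ be the number of sell orders below tick $0$. Require that, within time $t\le1$, all of them are cancelled, nothing arrives in $[b,-1]$ and nothing leaves the bid. This gives
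$$u\ge(c_zt)^N\exp\{-Ct(z+a-b+\eta(b))\}$$
with some $c_z>0$. The variables $N$ and $\eta(b)$ have all exponential moments, and $a-b$ is geometric. Taking $t$ small proves (A7).

### A.4 Ad (ii)

For $\delta>0$, put $v=(u+\delta)/(1+\delta)$ and $f=v^{-s}-1$. Then $f$ is bounded and non-negative, and it vanishes for $z\le0$. By convexity of $v\mapsto v^{-s}$ and (A4), any test function $\varphi\ge0$ satisfies
$$\mathcal E(f,\varphi)\le\mathcal E(v,-sv^{-s-1}\varphi)\le s\int V(f+1)\varphi\,d\mu.$$
Let $\zeta(z)$ equal one for $z\le R$ and decrease linearly to zero at $2R$. Taking $\varphi=\zeta^2f$ and using (A2), we get
$$\mathcal E(\zeta f)\le s\sum_{z\ge1}V(z)\big(2\|\zeta f\|_z^2+1\big)+C_\delta/R.$$

Let $\beta>2$ and let $s$ be arbitrary. For a large $z_0$, the terms containing $\|\zeta f\|_z^2$ with $z>z_0$ total at most $\frac12\mathcal E(\zeta f)$ by (A1). The remaining terms of the sum are bounded uniformly in $\delta$ and $R$ by (A7). If $\beta=2$, the same holds for small $s$.

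Apply (A1), and let $R\to\infty$ and then $\delta\to0$. This gives $\|u^{-s}\|_z^2\le C_sz$. By Jensen's inequality, $\bar u(z)\ge c_sz^{-1/(2s)}$. ∎

### A.5 Ad (iii), lower bound

Write $\Phi=\Phi_\lambda$. Let $n\to\infty$, and put $M=2\Phi(n)\asymp n^{1-\beta/2}$, $v=u+e^{-M}$ and $\psi=-\log v$. Then $-\log2\le\psi\le M$. By Jensen's inequality, it suffices to prove
$$\bar\psi(n)\le(1+o(1))\Phi(n). \tag{A8}$$

*Energy of $\psi$.* Use (A4) with $\zeta^2/v$, where $\zeta=\zeta(z)$ is a test function. With primes denoting values after a transition,
$$(v-v')\Big(\frac{\zeta^2}v-\frac{\zeta'^2}{v'}\Big)=(\zeta-\zeta')^2-\Big(\zeta\sqrt{v'/v}-\zeta'\sqrt{v/v'}\Big)^2.$$
If $\zeta=\zeta'=1$, the last square is at least $(\nabla\psi)^2$. So these transitions contribute at most $\mathcal E(\zeta)+\sum V\zeta^2$ to $\mathcal E(\psi)$. This has two consequences.

First, a cutoff around $[j,2j]$, $j\ge4$, together with Lemma A.1 (ii), gives the first bound below. Summing it over dyadic intervals and using (A7) gives the second:
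$$|\bar\psi(z)-\bar\psi(z')|\le C|z-z'|^{1/2}j^{(1-\beta)/2}\quad(z,z'\in[j,2j]),\qquad|\bar\psi(z)|\le Cz^{1-\beta/2}. \tag{A9}$$

Second, for fixed $0<s<t$,
$$\sum_{sn\le z\le tn}e_\psi(z)\le(2+o(1))\sum_{sn\le z\le tn}V(z). \tag{A10}$$
Here, $\zeta$ is taken equal to one within $\varepsilon n$ of the interval and zero at distance $2\varepsilon n$. Then $\mathcal E(\zeta)=O(1/n)=o(n^{1-\beta})$, and the omitted long jumps contribute $O(nM^2e^{-c\varepsilon n})$. Finally, $\varepsilon$ is sent to zero.

*The constant.* Let $\Theta$ be the projection of $\Delta$ onto the orthogonal complement in $\mathcal H$ of the gradients of cylinder functions. By (A3), $\|\Theta\|^2_{\mathcal H}=\langle\Theta,\Delta\rangle_{\mathcal H}=\sigma^2$.

Write $\psi=\psi(\omega,z)$. For a smooth $W:\mathbb R\to[0,1]$ with compact support in $(0,1)$, put
$$g(\omega)=\sum_zW(z/n)\psi(\omega,z),\qquad S(\omega)=-\frac1n\sum_zW'(z/n)\psi(\omega,z).$$
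By Taylor's formula, any transition $\omega\to\omega'$ satisfies
$$\sum_zW(z/n)\big[\psi(\omega',z+\Delta)-\psi(\omega,z)\big]=\nabla g+\Delta\,S(\omega')+O(M\Delta^2/n).$$
Take the scalar product with $\Theta$. The term $\nabla g$ disappears by A.2, so
$$\int\Psi S\,d\pi_0\le\sigma\sum_zW(z/n)\sqrt{e_\psi(z)}+o(M). \tag{A11}$$
Here, $\Psi\in L^1(\pi_0)$ is defined by $\int\Psi h\,d\pi_0=\langle\Theta,\Delta\,h(\omega')\rangle_{\mathcal H}$ for bounded $h$. Its mean is $\sigma^2$.

By (A10) and the Cauchy–Schwarz inequality on a fine partition of the support of $W$, the right side of (A11) is at most $\sigma^2\Phi(n)+o(M)$.

For a fixed cylinder function $\Psi'$, Lemma A.1 (i) gives $|\mathrm{Cov}(\Psi',\psi(\cdot,z))|\le C\sqrt{e_\psi(z)}$. Hence $\mathrm{Cov}(\Psi',S)\to0$ by (A10). Since $|S|\le CM$, approximating $\Psi$ in $L^1$ shows that the left side of (A11) is $\sigma^2\int S\,d\pi_0+o(M)$. Thus
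$$-\frac1n\sum_zW'(z/n)\bar\psi(z)\le\Phi(n)+o(M).$$
Let $W$ rise from $0$ to $1$ on $[\varepsilon,2\varepsilon]$ and fall back on $[1-2\varepsilon,1-\varepsilon]$. By (A9), the left side is then $\bar\psi(n)+O((\varepsilon^{1/2}+\varepsilon^{1-\beta/2})M)$. This proves (A8). ∎

### A.6 Ad (iii), upper bound

We prove a stronger statement, needed in Appendix C:
$$\|u\|_n\le\exp\{-(1-o(1))\Phi(n)\}. \tag{A12}$$
The ask can cross an empty region in a single jump. For this reason, the weight below counts only the ticks which lie close to an order.

*The weight.* Fix $\varepsilon\in(0,1)$. Let $k\ge0$ be Lipschitz with compact support in $(0,1)$, and let $\frac12\sigma^2k(s)^2\le(1-\varepsilon)\lambda rs^{-\beta}$. Put $k_j=n^{-\beta/2}k(j/n)$. Choose a cylinder function $\chi$ with $\|\Delta+\nabla\chi\|^2_{\mathcal H}\le(1+\varepsilon/4)\sigma^2$.

Let $K=\lceil\log^2n\rceil$. Call tick $p$ *covered* if one of the ticks $p-K,\dots,p-1$ is occupied, and define
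$$w=\sum_{a<p\le0}k_{-p}\mathbf 1[p\text{ is covered}]+k_z\chi(\omega). \tag{A13}$$
Then $|w|\le Cn^{1-\beta/2}$, and $w=0$ for $z\le0$. A transition changes at most $K$ terms of the sum, so
$$|\nabla w|\le\delta_n:=CKn^{-\beta/2}.$$

Use (A5) with $\varphi=\zeta e^w$. Here, $\zeta$ vanishes for $z\le0$, equals one on $[1,R]$ and decreases linearly to zero at $2R$, where $R\ge2n$. Put $F=\varphi u$. Three kinds of transitions contribute only $O(1)$ to the right side of (A5).

- Transitions between $z\le0$ and $z\ge1$ have finite total rate, and $|w|\le\delta_n$ at both their ends.
- Transitions between $z\le n+K$ and $z>2n$ have total rate $O(e^{-cn})$.
- Moves of the ask with both ends in $z>n+K$ preserve $w$. They contribute at most one if $R$ is large enough.

For each remaining transition, $\nabla\zeta=0$, so
$$u(x)u(y)(\nabla\varphi)^2=4F(x)F(y)\sinh^2(\nabla w/2).$$

Count each pair of opposite transitions once, from a *base* state $x$. If the ask moves, the base is the state with the lower ask. Otherwise, it is the state with fewer orders. All individual intensities out of base states are bounded. Since $F(x)F(y)\le(1+\delta_n)F(x)^2+(\nabla F)^2/(4\delta_n)$, we get
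$$(1-o(1))\mathcal E(F)+\int VF^2d\mu\le C+(1+o(1))\int\Gamma F^2d\mu, \tag{A14}$$
where $\Gamma(x)$ is the sum of $c(x,y)(\nabla w)^2$ over the remaining transitions with base $x$.

*Averaging.* Let $Y\ge0$ be bounded and depend only on the ticks in $J$. Splitting $F$ into its conditional mean given the other ticks and the remainder gives
$$\int YF^2d\pi_z\le(1+\tfrac\varepsilon4)\bar Y(z)\|F\|_z^2+C_\varepsilon\sup Y\sum_{p\in J}(1+|p-a|)^\beta e_{F,p}(z). \tag{A15}$$

Call a transition *regular* if it moves the ask by between $1$ and $K$ ticks, or if it changes neither the ask nor the sum in (A13). In the former case, $\nabla w=k_z(\Delta+\nabla\chi)+O(K^2n^{-1-\beta/2})$. In the latter, $\nabla w=k_z\nabla\chi$. The regular part of $\Gamma$ is therefore at most
$$k_z^2\Gamma_0(\omega)+o(n^{-\beta})\mathbf 1[z\le2n].$$
Here, $0\le\Gamma_0\le CK^2$ depends only on ticks within $2K$ of the ask, and its mean is at most $\frac12\|\Delta+\nabla\chi\|_{\mathcal H}^2$. By (A15), this part contributes at most $(1-\varepsilon/3)\int VF^2d\mu+o(1)\mathcal E(F)$ to $\int\Gamma F^2d\mu$.

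An irregular transition takes place at a tick $p$ with $\max(a,-2n)\le p\le0$. Its base lies in the event $B_p$ that there are $K$ consecutive empty ticks within distance $K$ of $p$. Thus the irregular part of $\Gamma$ is at most
$$C\delta_n^2\sum_p\rho(p-a)\mathbf 1_{B_p}.$$
We have $\pi_z(B_p)\le3Ke^{-mK}$, which is smaller than any power of $n$. Further, $\sum_p\rho(p-a)\le Cn^{1+\beta}V(z)$, and $\rho(p-a)(1+|p'-a|)^\beta\le CK^\beta$ whenever $|p'-p|\le K$. By (A15), this part contributes at most
$$o(1)\int VF^2d\mu+C\delta_n^2K^{1+\beta}\mathcal E(F).$$
Substituting into (A14), we get $\mathcal E(F)\le C$. Hence $\|ue^w\|_n^2\le Cn$ by (A1).

*Removing the weight.* Under $\pi_n$, the number of uncovered ticks in $(a,0]$ is at most $\sum_{i\le n}(g_i-K)^+$, where the $g_i$ are the independent geometric gaps between occupied ticks. The exponential moment of order $m/2$ of this sum tends to one. For any $\varepsilon'>0$, the sum thus exceeds $\varepsilon'n$ with probability $O(e^{-m\varepsilon'n/2})$. As $u\le1$ and $\Phi(n)=o(n)$, it follows that
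$$\|u\|_n\le\exp\Big\{-\sum_jk_j+o(\Phi(n))\Big\}.$$
Letting $\varepsilon\to0$ and $k(s)$ approach $\sigma^{-1}\sqrt{2\lambda r}\,s^{-\beta/2}$ proves (A12). ∎

## Appendix B: Least Squares Estimation

From now on, $\lambda=2$. We write $X\prec Y$ if $\mathbb P[X>T^\varepsilon Y]=O(T^{-k})$ for all $\varepsilon,k>0$. An inequality between random quantities containing $T^{o(1)}$ means that, for each $\varepsilon>0$, it holds with $T^\varepsilon$ with probability tending to one. Put $\beta^*=\max(\beta,2)$.

### B.1 Paths

**Lemma B.1.** *Simultaneously for all intervals $I\subset[0,2T]$ and all ticks $j$,*

1. *the spread and the quoted volumes are $\prec1$, and the variation of the ask on $I$ is $\prec1+|I|$;*
2. *the oscillation $\mathrm{osc}_I$ of the ask on $I$ is $\prec(1+|I|)^{1/2}$;*
3. *$|I|\prec(1+\mathrm{osc}_I)^2$;*
4. *$\big|\int_I(\mathbf 1[a_t=j]-\mathbf 1[a_t=j+1])\,dt\big|\prec(1+|I|)^{1/4}$.*

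*Proof.* The spread, the volumes, the L1 intensities and the jump sizes have all stationary moments. By the Burkholder–Rosenthal inequality, so do their sums over the L1 events in a unit interval. This gives 1. For the rest, stationarity and a union bound reduce the task to $I=[0,t]$ with an integer $t\ge1$.

By reversibility, $2(a_t-a_0)$ is the difference of a forward and a backward martingale (Lyons and Zheng, 1988). Hence $\mathbb E|a_t-a_0|^k\le C_kt^{k/2}$, which gives 2.

By (A1), the ask stays in $[-D,D]$ up to time $t$ with probability at most $(2D+1)^{1/2}e^{-ct/D^2}$. This gives 3.

For 4, let $f$ be plus or minus the integrand, and let $g\in\mathcal F$ have $\int g^2d\mu=1$. By Lemma A.1 (ii), the sequence $s(z)=\|g\|_z$ satisfies $|\partial s|^2\le C\mathcal E(g)$. Also, $\max s^2\le2|\partial s|$. So, for $\gamma>0$,
$$\gamma\int fg^2d\mu-\mathcal E(g)\le C\gamma\,\mathcal E(g)^{3/4}-\mathcal E(g)\le C\gamma^4.$$
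The Feynman–Kac formula now gives $\mathbb E[e^{\gamma\int_0^tf};|a_t|\le T^2]\le CTe^{C\gamma^4t}$. Take $\gamma=t^{-1/4}$ and sum over $|j|\le T^2$. ∎

Extend $L$ by zero to all integers. By 1 and 2, a spell of duration $t$ has height $\prec(1+t)^{1/2}$. By 4, each increment of $L$ is $\prec(1+t)^{1/4}$. Together with 3, this gives
$$|\partial L|^2\prec1+t,\qquad\text{and}\qquad|\partial L|^2\prec D^2\ \text{ if the height is at most }D. \tag{B1}$$

### B.2 The mean design

Let $c_0(x)$ be the intensity of jumps from $x$ to $z\le0$. By detailed balance, $c_0\,d\mu$ is also the rate of entrance into $z\ge1$. Let $\mathbf n$ be the measure on paths started from $c_0\,d\mu$ on $z\ge1$ and stopped at $\tau$.

By translation invariance, a sum over the spells of all ticks starting in an interval of length $t$ has expectation $t\,\mathbf n[\cdot]$. Under $\mathbf n$, the volume $\nu$ is $\mathrm{Po}(m)$ and independent of $L$. This is because neither $c_0$ nor the motion of the ask before $\tau$ depends on $\eta(0)$.

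For a sequence $f$, define
$$\Sigma_D(f)=\mathbf n\big[e^{-2H}\langle f,L\rangle^2;\ \nu=0,\ \text{height}\le D\big],\qquad G_D(f)=\sum_{\mathcal S_D}e^{-2H}\langle f,L\rangle^2,$$
$$N_D(f)=\sup\{\langle f,\varphi\rangle:\ \mathrm{supp}\,\varphi\subset[1,D],\ |\partial\varphi|\le1\}.$$
Then $N_D$ is a Euclidean norm on $\mathbb R^D$, and
$$\tfrac14\sum_{i\le D}f(i)^2\le N_D(f)^2\le D^3\max_{i\le D}f(i)^2. \tag{B2}$$

**Lemma B.2.** *Let $d<D$ and $\vartheta=\min_{z\le d+1}\bar u_D(z)$. Then $\Sigma_D\ge\Lambda(d,D)N_d^2$ with $\Lambda(d,D)=c\vartheta^2/d^2$. If $\beta\ge2$, one may take $\Lambda(d,D)=c\vartheta^4$.*

*Proof.* Let $\mathcal G$ be the Green operator on $1\le z\le D$ with killing rate $V$. It is symmetric and $\mathcal Gc_0=u_D$. By the Markov property and the Cauchy–Schwarz inequality,
$$\Sigma_D(f)=2e^{-m}\int fu_D\,\mathcal G(fu_D)\,d\mu\ \ge\ 2e^{-m}\frac{(\int fu_Dg\,d\mu)^2}{\mathcal E(g)+\int Vg^2d\mu}$$
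for any non-zero test function $g$ vanishing for $z>D$.

Take $g=\varphi/\bar u_D$, where $\varphi$ is supported in $[1,d]$ and $|\partial\varphi|\le1$. The numerator is $\langle f,\varphi\rangle^2$. The denominator is at most $C|g|^2\le Cd^2\vartheta^{-2}$.

If $\beta\ge2$, then $\sum Vg^2\le C\vartheta^{-2}$ by Hardy's inequality. By Lemma A.1 (ii) and (A5), $|\partial(\varphi\bar u_D)|^2\le C\mathcal E(\varphi u_D)\le C$. The discrete product rule gives
$$|\partial g|\le2\vartheta^{-1}|\partial\varphi|+\vartheta^{-2}|\partial(\varphi\bar u_D)|.$$
Hence the denominator is at most $C\vartheta^{-4}$. ∎

### B.3 The empirical design

**Lemma B.3.** *If $D\le T^{1/4}$, then, simultaneously for all $f$,*
$$G_D(f)\ge cT\,\Sigma_D(f)-T^{o(1)}D^{2+\beta^*}N_D(f)^2.$$

*Proof.* We first bound variances. If $h(\omega)$ is centred and depends on ticks within $R$ of the ask, Lemma A.1 (i) gives $\mathrm{Cov}(h,g)^2\le CR^\beta\,\mathbb Eh^2\,\mathcal D(g)$ for all $g$. Consequently,
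$$\int_0^\infty\mathbb E[h(\omega_0)h(\omega_t)]\,dt\le CR^\beta\,\mathbb Eh^2,$$
and the integrand is non-negative and non-increasing.

Let $Y_0$ be a translation invariant functional of the L1 path on $[0,2\ell]$ which vanishes unless both quotes stay within $R$ of $a_0$. Let $Y_k$ be its shift by time $k\ell$. The conditional means of $Y_0$ given $\omega_0$ and given $\omega_{2\ell}$ depend only on ticks within $2R$ of the ask. Hence, by the Markov property and reversibility,
$$\mathrm{Var}\sum_{k<n}Y_k\le Cn(1+R^\beta/\ell)\,\mathbb EY_0^2. \tag{B3}$$

Fix a small $\varepsilon$, and put $\ell=2T^\varepsilon D^2$ and $n=\lfloor T/\ell\rfloor-1$. Let $A_k$ be the event that the bounds of Lemma B.1 hold on $[k\ell,(k+2)\ell]$ with the factor $T^\varepsilon$. Let $Q_k(f)$ be $\mathbf 1_{A_k}$ times the sum of $e^{-2H}\langle f,L\rangle^2$ over the spells which start in $(k\ell,(k+1)\ell]$ and have $\nu=0$ and height at most $D$.

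On $A_k$, these spells last less than $\ell$. Therefore $G_D\ge\sum_{k<n}Q_k$, and (B3) applies to the entries of $Q_k$ with $R=T^{3\varepsilon}D$.

The number of these spells and their durations have moments bounded by powers of $T$, by the proof of Lemma B.1. So $\mathbb EQ_0$ differs from $\ell\Sigma_D$ by less than any power of $T^{-1}$.

At most $D$ of the spells are in progress at any time. By (B1), the trace of $Q_0$ relative to $N_D^2$ is thus at most $\mathbf 1_{A_0}\sum|\partial L|^2\le T^{C\varepsilon}D\ell$.

Now take traces and Hilbert–Schmidt norms relative to the form $Q=\Sigma_D+\delta N_D^2$. Then $\mathbb E\,\mathrm{tr}\,Q_0\le\ell D$ and $\mathrm{tr}\,Q_0\le T^{C\varepsilon}D\ell/\delta$. It follows that $\mathbb E\|Q_0\|_{HS}^2\le T^{C\varepsilon}D^2\ell^2/\delta$. By (B3),
$$\mathbb E\Big\|\frac1{n\ell}\sum_{k<n}(Q_k-\mathbb EQ_k)\Big\|_{HS}^2\le\frac{T^{C\varepsilon}D^{2+\beta^*}}{T\delta}.$$
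For $\delta=T^{(C+1)\varepsilon-1}D^{2+\beta^*}$, this tends to zero. Hence, with probability tending to one,
$$G_D\ge n\ell\big(\Sigma_D-\tfrac12Q\big)=\tfrac12n\ell\,(\Sigma_D-\delta N_D^2).\qquad∎$$

### B.4 Proof of Theorem 3.1 (i) and Theorem 3.2 (i), (ii)

Order the spells as they are revealed. By (2), the variables $\xi=\mathbf 1[Z=0]-P(H)$ on $\mathcal S_D$ are martingale differences. For a fixed grid point $\rho'$, the quantities $g=P(\langle\rho',L\rangle)-P(H)$ are predictable. By Hoeffding's lemma, $\exp\sum(2\xi g-g^2/2)$ is a supermartingale.

There are at most $T^{4D}$ grid points. With probability tending to one, all of them therefore satisfy
$$2\sum\xi g\le\tfrac12\sum g^2+5D\log T.$$
At the grid point nearest to $\rho$, we have $|g|\le mT^{-2}$, and the number of spells is $\prec T$. Comparing $\hat\rho$ with that point, we get $\sum g^2\le11D\log T$ at $\hat\rho$.

Put $f=\hat\rho-\rho$. At $\hat\rho$, we have $|g|\ge ce^{-H}\min(1,|\langle f,L\rangle|)$. On spells of height at most $D'\le D$, we also have $|\langle f,L\rangle|\le N_{D'}(f)|\partial L|$. By (B1),
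$$G_{D'}(f)\le T^{o(1)}D\big(1+D^2N_{D'}(f)^2\big).$$
Combined with Lemmas B.2 and B.3, this gives, for $d<D'\le D\le T^{1/4}$,
$$\Lambda(d,D')N_d(f)^2\le T^{-1+o(1)}\big(D+D^{2+\beta^*}N_{D'}(f)^2\big). \tag{B4}$$
If $\beta\le2$ and $D'=D$, the right side is at most $T^{-1+o(1)}D^7$ by (B2).

*Case $\beta<2$.* Let $d=(1-\varepsilon)h_T$ and $z\le d+1$. By Lemma B.1, a path started from $\pi_z$ needs time at least $D^{1+\beta/2}$ to exceed depth $D$, except with probability $O(T^{-k})$ for each $k$. If it exceeds $D$ before $\tau$, it has thus accumulated a hazard of at least $cD^{1-\beta/2}$. Hence $\bar u(z)-\bar u_D(z)=O(T^{-k})$.

The depth $h_T$ was defined so that $2\Phi_2(h_T)\sim\log T$. Theorem 2.2 (iii) therefore gives
$$\Lambda(d,D)\ge T^{-(1-\varepsilon)^{1-\beta/2}-o(1)}.$$
By the choice of $\alpha$, (B4) makes $N_d(f)$ polynomially small. Since $d$ is polylogarithmic, Theorem 3.1 (i) follows from (B2) and (1).

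*Case $\beta=2$.* Let $d$ be a sufficiently small power of $T$. Theorem 2.2 (ii) and (A6) give $\Lambda(d,D)\ge cd^{-C}$. Hence $N_d(f)^2\le d^CT^{-13/20+o(1)}$, which proves Theorem 3.2 (i).

*Case $\beta>2$.* Put $s=(\beta-2)/(2\beta)$, so that $D^{2+\beta}/T\le T^{-s}$. Fix an integer $J\ge2/s$, and let $D_j=DT^{-\varepsilon(1-j/J)}$ for $0\le j\le J$. By Theorem 2.2 (ii) and (A6), $\Lambda(D_j,D_{j+1})\ge T^{-o(1)}$. Thus (B4) gives
$$N_{D_j}(f)^2\le T^{o(1)}\big(D/T+T^{-s}N_{D_{j+1}}(f)^2\big).$$
By (B2), $N_D(f)^2\le T$ for large $T$. Iterating $J$ times, we get $N_{D_0}(f)^2\le T^{-1+o(1)}D$, which gives the bound in Theorem 3.2 (ii). Finally,
$$\mathcal R_d\le Cd^{2\beta-1}\sum_{i\le d}f(i)^2\le CT^{-(2\beta-2)\varepsilon}.\qquad∎$$

## Appendix C: Lower Bounds

Let $\mathrm{He}$ be the Hellinger distance, normalised so that $1-\mathrm{He}^2$ is the affinity. The models being compared have the same intensities of L1 events. They differ only in the conditional laws of the revealed ticks. Let $S$ be the sum of $\mathrm{He}^2$ between these laws over the ticks revealed by time $T$. By symmetry, it suffices to estimate the part of $S$ coming from the sell side.

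The following is a version of an inequality of Kabanov et al. (1986).

**Lemma C.1.** *If $0<s<1$ and $\mathbb P[S>s]\le s$, then $\mathrm{TV}(\mathbb P,\mathbb P')\le s+2\sqrt{2s}$.*

*Proof.* Let $\mathbb Q$ use the conditional laws of $\mathbb P'$ as long as the sum, including its current predictable term, is at most $s$. Afterwards, let it use those of $\mathbb P$.

The square root of the likelihood ratio of $\mathbb Q$ to $\mathbb P$, divided by the product of the conditional affinities, is a $\mathbb P$-martingale. That product is at least $1-s$, so the martingale is bounded in $L^2$. Hence the affinity of $\mathbb P$ and $\mathbb Q$ is at least $1-s$, and $\mathrm{TV}(\mathbb P,\mathbb Q)\le\sqrt{2s}$. Finally, $\mathrm{TV}(\mathbb Q,\mathbb P')\le\mathbb Q[S>s]\le s+\sqrt{2s}$. ∎

**Lemma C.2.** *(i) $\mathrm{He}\big(\mathrm{Bi}(\nu,w)\circ\mathrm{Po}(m'),\mathrm{Po}(m)\big)\le C(\nu w+|m'-m|)$.*

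*(ii) The laws (2) with hazards $H$ and $H'$ satisfy $\mathrm{He}^2\le C(1+\nu)(H-H')^2/H$.*

*Proof.* (i) Convolution does not increase $\mathrm{He}$, so we may first change the Poisson mean and then add the Bernoulli variables one by one. The first step costs at most $|\sqrt{m'}-\sqrt m|$. The density of $\mathrm{Bi}(1,w)\circ\mathrm{Po}(m)$ with respect to $\mathrm{Po}(m)$ is $1+w(k/m-1)$, so each further step costs at most $w/\sqrt m$.

(ii) The Fisher information about $H$ in the pair of summands in (2) is
$$\frac{\nu e^{-H}+me^{-2H}}{1-e^{-H}}\le\frac{\nu+m}H.$$
Integrating its square root gives $\mathrm{He}\le C\sqrt{1+\nu}\,|\sqrt H-\sqrt{H'}|$. ∎

### Proof of Theorem 3.1 (ii)

Let $d=(1+\varepsilon)h_T$. Only spells of height greater than $d$ contribute to $S$, and their hazards satisfy $H'\ge H$. By Lemmas B.1 and C.2 (i), $S\prec\sum e^{-2H}$, the sum being over those spells.

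Each of them jumps at least once from $z\le d$ to $z>d$, possibly at its start. Apply the Markov property after such a jump and time reversal before it. The expectation of the sum is then at most
$$T\int_{z(x)\le d}\mu(dx)\sum_{y:\,z(y)>d}c(x,y)\,u(x)u(y). \tag{C1}$$

Fix $\varepsilon'>0$. The jumps in (C1) longer than $\varepsilon'd$ have total rate $O(e^{-c\varepsilon'd})$. The shorter jumps of the ask have intensity at most $Cd$ from any state. By detailed balance, they contribute at most $CTd\sum_{|z-d|\le\varepsilon'd}\|u\|_z^2$. As $\varepsilon'$ is arbitrary, (A12) bounds (C1) by
$$T\exp\{-(2-o(1))\Phi_2(d)\}=T^{1-(1+\varepsilon)^{1-\beta/2}+o(1)}.$$
This bound does not depend on $\rho'$, and Lemma C.1 completes the proof. ∎

### Proof of Theorem 3.1 (iii)

Let $d=(1+\varepsilon)2^{2/(2-\beta)}h_T$. A revealed tick contributes to $S$ only if it was deeper than $d$ while hidden. Consider the last moment at which this was so. Under either model, the conditional law of the tick at that moment is $\mathrm{Bi}(\nu,w)\circ\mathrm{Po}(m')$ with $m'\le\max(m,M)$. For ticks hidden since time zero, we put $\nu=0$.

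Let $H_1$ be the hazard accumulated afterwards, which is the same in both models. When the tick is revealed, its law is
$$\mathrm{Bi}(\nu,we^{-H_1})\circ\mathrm{Po}\big(m+(m'-m)e^{-H_1}\big).$$
Hence $S\prec\sum e^{-2H_1}$ by Lemma C.2 (i).

By counting the jumps from $z>d$ to $z\le d$, the expectation of this sum is at most (C1) with the factor $u(y)$ omitted. As before, that is at most $T\exp\{-(1-o(1))\Phi_2(d)\}$. Since $\Phi_2(d)\sim(1+\varepsilon)^{1-\beta/2}\log T$, Lemma C.1 applies. ∎

### Proof of Theorem 3.2 (iii)

We use Assouad's method (see Tsybakov, 2009). Choose at least $d/5$ disjoint pairs $\{j,j+1\}$ in $(d/2,d]$. Put $\delta=\frac12\min_{i\le d}\rho(i)\asymp d^{-\beta}$ and
$$\rho_s=\rho+\delta\sum_js_j(\mathbf 1_j-\mathbf 1_{j+1}),\qquad s_j\in\{-1,1\}.$$
All these intensities satisfy (1) with common constants, so the estimates below are uniform in $s$.

Compare two of them which differ in a single sign. Their hazards differ by $\pm\langle f,L\rangle$, where $f=2\delta(\mathbf 1_j-\mathbf 1_{j+1})$.

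A contributing spell reaches depth $d/2$. By Lemma B.1, its depth during the first unit of time is $\prec1$. It therefore lasts longer than that unit, and $1/H\prec1$. By Lemma C.2 (ii), $S\prec\sum\langle f,L\rangle^2$.

Let $\mathcal G$ now be the Green operator of the process stopped at $\tau$, with no other killing. We have $\mathcal Gc_0=1$ because $\tau<\infty$. By Lemma A.1 (ii), $(\int fg\,d\mu)^2\le C\delta^2\mathcal E(g)$ for all test functions $g$. Hence
$$\mathbf n[\langle f,L\rangle^2]=2\int f\,\mathcal Gf\,d\mu\le C\delta^2,$$
the integrals being absolutely convergent by (A1). The sum $\sum\langle f,L\rangle^2$ thus has expectation at most $CT\delta^2\le CT^{-2\beta\varepsilon}$. By Lemma C.1, the two laws of the data are at distance $o(1)$.

Draw the signs independently and uniformly. Given an estimator $\tilde\rho$, guess $s_j$ by the sign of $\tilde\rho(j)-\rho(j)$. Each guess is wrong with probability at least $\frac12-o(1)$. With probability at least $\frac13-o(1)$, at least a quarter of the guesses are therefore wrong. Each wrong guess implies $|\tilde\rho(j)-\rho_s(j)|\ge\delta\ge c\rho_s(j)$, so $\mathcal R_d(\tilde\rho,\rho_s)\ge c$ on that event. Some fixed $s$ attains at least the average probability. ∎
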